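# A Sharp Stability Threshold for Repeated Spatial Pricing of Ride-sourcing Services in a Congested Transportation Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transportation network company (TNC) that balances ride supply and demand with origin-based prices in every period, while the trips of one period determine where drivers start the next. The fleet is fixed, matching time is ignored, drivers relocate by a logit model with discount factor $\gamma\in[0,1)$, and all traffic is in Wardrop equilibrium. Let $\eta$ bound the sensitivity of drivers' costs to their own flows, and let $\nu\in(0,1)$ bound the correlation between pickup and drop-off locations. We prove that if
$$\frac2\eta>\frac1{\sqrt{(1-\nu^2)(1-\gamma^2\nu^2)}}-\frac1{1-\gamma\nu^2},$$
then on every network prices and relocation flows converge to a unique steady state, at a geometric rate independent of network size. If the inequality is strictly reversed, some networks obeying the same bounds have arbitrarily many stable steady states, and others have a stable cycle of any prescribed period. For myopic drivers, convergence needs no bound on $\eta$ or $\nu$ when no congestible road can be bypassed.

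## 1. Introduction

Spatial pricing is meant to bring ride-sourcing markets into balance. Afifah and Guo (2020) showed that it can do so in a congested network. When matching time is ignored, exactly one price vector balances all zones, and a convex program finds it. Their result concerns one period, with the initial positions of drivers given. In operation, those positions are the drop-off points of earlier trips, which depend on earlier prices. The authors identify this coupling of time and space as the first direction for further work.

The coupling raises a question that a single period cannot answer: if demand and roads never change, do balancing prices settle down? Planning models of taxi and ride-sourcing traffic evaluate policies at a steady state. Such an evaluation is reliable only if the steady state is unique and the market approaches it. Otherwise, surges and vacant traffic may be produced by the pricing process itself.

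In this paper, we answer the question for the model of Afifah and Guo repeated over time, allowing drivers to be either myopic or forward-looking. The answer is expressed through a cost sensitivity $\eta$, a trip correlation $\nu$, and the discount factor $\gamma$. We make three contributions. First, we find a closed-form threshold $\eta^*(\nu,\gamma)$ below which the market converges to a unique steady state, for every topology and every fixed background demand. Second, we show that the threshold cannot be raised for any $\nu$ or $\gamma$. Arbitrarily close above it, there are networks with many stable steady states and networks with stable cycles, although every period is perfectly balanced. Third, for myopic drivers we show that such behavior requires a congestible road that can be bypassed. It never occurs on uncongested networks or on trees.

Section 2 discusses related work. Section 3 formulates the model, and Section 4 states the results. Section 5 gives numerical illustrations, and Section 6 concludes. All proofs are in Appendix A.

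## 2. Literature Review

Steady-state network models of for-hire vehicles go back to Yang and Wong (1998), where vacant taxis choose their next zone by a logit model. Congestion was added by Wong et al. (2001), and ride-sourcing versions were developed by Ban et al. (2019) and Xu et al. (2021). Gao et al. (2026) combine congestion with forward-looking drivers in a semi-Markov model. They prove existence in general and uniqueness on a directed cycle, and they give an example of multiplicity with travel times that depend on link occupancy. We are not aware of a sharp uniqueness or stability condition for general networks in this literature.

A second line of work studies pricing with circulating drivers and exogenous travel times (Bimpikis et al., 2019; Ma et al., 2018; Yu and Ma, 2023). A recent preprint (arXiv:2612.10945) examines convergence and multiplicity for best-response dynamics in a ride-hailing mean field game. In traffic assignment, oscillations are known to arise from day-to-day learning (Cantarella and Cascetta, 1995; Chotibut et al., 2019). Our mechanism is different, since every traveler is in exact equilibrium in every period.

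Mathematically, our model is a discounted monotone mean field game. The argument of Lasry and Lions (2007) gives a unique path from each initial state, but under discounting it does not make different paths converge. Sufficient conditions for long-run convergence in other settings are given by Gomes et al. (2010), Cirant and Porretta (2021), and Cecchin et al. (2024). In growth theory, convex discounted models can have very general dynamics (Boldrin and Montrucchio, 1986), while curvature conditions ensure stability (Cass and Shell, 1976; Rockafellar, 1976). From that work we borrow the idea of a Lyapunov function that involves both states and values. Our result on trees follows the route from order preservation to contraction of Crandall and Tartar (1980), used for optimal transport by Jacobs et al. (2022). What we add is an exact threshold in quantities that can be read from a traffic assignment, with road networks that attain it.

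## 3. Methodologies

### 3.1. Problem Settings and Key Assumptions

We keep the setting of Afifah and Guo (2020) without matching time. One TNC sets one price per zone. The fleet is fixed, and we measure flows so that its size is 1. Travelers who do not request a ride drive instead, so all traffic other than vacant relocation has a fixed origin-destination (OD) matrix. We call this *background traffic*. It includes occupied trips and may include any other OD pairs. Its routes respond to congestion.

In each period, every driver relocates once and serves one trip. The network $\mathcal G=(\mathcal N,\mathcal A)$ is strongly connected, with driver nodes $\mathcal R$ and rider zones $\mathcal S$. Each link time $t_a(\cdot)$ is positive and continuously differentiable. It is either constant or strictly increasing, and in the latter case we call the link *congestible*. A trip from zone $s$ ends at $k\in\mathcal R$ with probability $\delta_{sk}$, and every driver node receives some trips.

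### 3.2. Mathematical Modeling: One Period

Given relocation flows $\boldsymbol q$, the balancing prices and the drivers' costs are
$$\rho_s=\frac{D_s-\sigma_s}{b_s},\qquad c_{rs}(\boldsymbol q)=\beta_1t_{rs}-\beta_{0,s}-\beta_2\rho_s, \tag{1}$$
where:

- $q_{rs}$: flow of drivers from $r$ to $s$;
- $\sigma_s=\sum_rq_{rs}$: driver supply in zone $s$;
- $D_s,b_s$: coefficients of the demand function $D_s-b_s\rho_s$, with $b_s>0$;
- $t_{rs}$: Wardrop equilibrium travel time when $\boldsymbol q$ and the background traffic share the network;
- $\beta$: utility coefficients, with $\beta_1,\beta_2>0$.

We write $v_a$ for the total flow on link $a$, and $\hat v_a$ for the part due to relocating drivers.

### 3.3. Mathematical Modeling: Coupled Periods

A *state* is a positive probability vector $\boldsymbol Q$ on $\mathcal R$. Drivers discount later periods by $\gamma\in[0,1)$, as in dynamic logit models (Rust, 1987). Write $(\delta f)_s=\sum_k\delta_{sk}f_k$. An *equilibrium path* from $\boldsymbol Q^0$ is a sequence with bounded values $\boldsymbol V^\tau$ such that, for $\tau=0,1,\dots$,
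$$V_r^\tau=\ln\sum_s\exp\big(-c_{rs}(\boldsymbol q^\tau)+\gamma(\delta V^{\tau+1})_s\big), \tag{2a}$$
$$q^\tau_{rs}=Q^\tau_r\exp\big(-c_{rs}(\boldsymbol q^\tau)+\gamma(\delta V^{\tau+1})_s-V^\tau_r\big), \tag{2b}$$
$$Q_k^{\tau+1}=\sum_s\sigma^\tau_s\delta_{sk}. \tag{2c}$$
For $\gamma=0$, each period is exactly the balancing problem of Afifah and Guo.

**Lemma 1.** (one path from each state) *Each state $\boldsymbol Q^0$ has a unique equilibrium path. Its first-period flows, costs and values are Lipschitz functions of $\boldsymbol Q^0$ on compact sets of states. All states $\boldsymbol Q^\tau$ with $\tau\ge1$ lie in one compact set of states.*

**Proof.** See Appendix A. □

Hence $\boldsymbol Q^{\tau+1}=F(\boldsymbol Q^\tau)$ for a continuous map $F$. A *steady state* is a fixed point of $F$. We call a steady state or cycle *stable* if nearby paths stay near it and converge to it.

**Definition 1.** (cost sensitivity and trip correlation) *Let $\eta>0$ and $0<\nu<1$. The bounds $(\eta,\nu)$ hold at $\boldsymbol Q$ if the first period of its equilibrium path has two properties. First, for some equilibrium route flow, every route $P$ used by drivers to reach a zone $s$ satisfies*
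$$\beta_1\sum_{a\in P}t_a'(v_a)\hat v_a+\beta_2\frac{\sigma_s}{b_s}\le\eta. \tag{3}$$
*Second, for every function $f$ on $\mathcal R$,*
$$\operatorname{Var}_{\boldsymbol\sigma}(\delta f)\le\nu^2\operatorname{Var}_{F(\boldsymbol Q)}(f). \tag{4}$$

The left side of (3) is the utility that one more driver takes from the other drivers, through delay and a lower price. For a fourth-order BPR function, $t_a'\hat v_a$ is four times the link delay multiplied by the vacant share of its traffic. Condition (4) says that the maximal correlation between pickup zone and drop-off node is at most $\nu$. It holds in every state if $\nu^2\ge\max_{s,s'}\frac12\sum_k|\delta_{sk}-\delta_{s'k}|$ (Cohen et al., 1993).

## 4. Stability Analysis

Define
$$h=1-\gamma\nu^2,\qquad \kappa=\sqrt{(1-\nu^2)(1-\gamma^2\nu^2)}.$$
Since $h^2-\kappa^2=\nu^2(1-\gamma)^2>0$, the threshold
$$\eta^*(\nu,\gamma)=\frac{2}{1/\kappa-1/h}=\frac{2h\kappa(h+\kappa)}{\nu^2(1-\gamma)^2} \tag{5}$$
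is positive and finite.

### 4.1. Stability Analysis: Below the Threshold

**Theorem 1.** (convergence on every network) *Let $X$ be a nonempty convex set of states with $F(X)\subset X$, for example the set of all states. Suppose that the bounds $(\eta,\nu)$ hold throughout $X$ and that $\eta<\eta^*(\nu,\gamma)$. Then there is a steady state $\boldsymbol Q^*$ such that every path starting in $X$ satisfies*
$$\|\boldsymbol Q^\tau-\boldsymbol Q^*\|_1\le\frac{\pi(1+\ell)}{\sqrt{1+2\ell}}\,\theta^\tau, \tag{6}$$
*where*
$$\ell=\frac{\eta}{2h},\qquad \theta=\nu\left(1-\frac{h^2\ell^2}{(1+\ell)^2(1-\gamma^2\nu^2)}\right)^{-1/2}<1.$$
*Prices and relocation flows converge at the same rate, and $X$ contains no other steady state or cycle.*

**Proof.** See Appendix A. □

The constants in (6) depend on the network only through $\eta$ and $\nu$. For myopic drivers, $\theta=\nu\cdot\frac{2+\eta}{2\sqrt{1+\eta}}$. The second factor, which is the constant in the Kantorovich inequality, bounds how much relocation can amplify a disturbance. The first factor bounds how much of the disturbance survives the riders' trips.

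### 4.2. Stability Analysis: Above the Threshold

**Theorem 2.** (sharpness of the threshold) *Let $0<\nu<1$, $0\le\gamma<1$, $\eta>\eta^*(\nu,\gamma)$ and $n\ge2$. There are two instances in which the bounds $(\eta,\nu)$ hold at every state, such that*

*(a) the first has at least $n$ stable steady states;*

*(b) the second has a stable cycle of exact period $n$.*

*In both, only one OD pair of background traffic uses congestible links.*

**Proof.** See Appendix A. □

In these instances, commuters choose among $n$ corridors. Commuters on the entrance to a corridor deter drivers from entering it. In later periods, fewer drivers occupy its inner roads, so the corridor becomes more attractive to commuters. Above the threshold, this feedback can sustain itself.

**Remarks:**

1. Because $1-\nu^2\le\kappa\le h\le1$, formula (5) gives
$$\frac{4(1-\nu^2)^3}{\nu^2(1-\gamma)^2}\le\eta^*\le\frac4{\nu^2(1-\gamma)^2}.$$
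For fixed $\nu$, a planning horizon $1/(1-\gamma)$ of order $\sqrt\eta$ is therefore sufficient for convergence, and necessary in the worst case.

2. Every instance satisfies (3) with some finite $\eta$ that depends on neither the state nor $\gamma$. If every two zones share a destination, (4) likewise holds with some $\nu<1$. Such a market always converges when its drivers are sufficiently patient.

### 4.3. Stability Analysis: Roads That Cannot Be Bypassed

Call a link $(i,j)$ a *bridge* if deleting it, together with one opposite link $(j,i)$, disconnects the underlying undirected graph.

**Theorem 3.** (convergence without bypasses) *Let $\gamma=0$, and suppose that every congestible link is a bridge. Then $\|F(\boldsymbol Q)-F(\tilde{\boldsymbol Q})\|_1<\|\boldsymbol Q-\tilde{\boldsymbol Q}\|_1$ for all distinct states. There is a unique steady state, and every path converges to it.*

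**Proof.** See Appendix A. □

This covers all uncongested networks and all two-way trees, with arbitrary link times and destination probabilities. For myopic drivers, price feedback alone therefore cannot sustain an oscillation.

## 5. Numerical Examples

### 5.1. Size of the Threshold

Table 1 evaluates (5). The threshold is high when drop-offs are weakly related to pickups. It is low when they are strongly related and drivers are impatient.

**Table 1:** Values of $\eta^*(\nu,\gamma)$

| | $\gamma=0$ | $\gamma=0.5$ | $\gamma=0.9$ |
|---|---|---|---|
| $\nu=0.5$ | 12.9 | 40.2 | 742 |
| $\nu=0.7$ | 5.00 | 11.7 | 141 |
| $\nu=0.9$ | 1.55 | 2.25 | 9.01 |

### 5.2. Two-corridor Network

This example shows that the oscillation can be large. We use the market parameters of the three-node test of Afifah and Guo: 50 myopic drivers, two zones with demand $300-5\rho_s$, $\beta_{0,s}=0$, $\beta_1=1$ and $\beta_2=0.6$.

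Drivers start at a depot or in one of two districts. The depot reaches zone $i$ by an access road with time $1+1.44v$. District $i$ reaches zone $i$ by a local road with time $1+0.48v$. For this illustration, a district's share of the other zone is taken to be zero. A trip ends in the opposite district with probability $3/4$, and at the depot otherwise. Twenty commuters choose between two symmetric corridors, and corridor $i$ runs along both roads of zone $i$.

After one period the depot holds 12.5 drivers. Write the district populations as $18.75(1\pm y)$ and the depot's flows as $6.25(1\pm u)$. Equal corridor times give commuter flows $10\mp\frac{75}{16}(u+y)$. Model (2) then reduces to
$$\operatorname{artanh}u+3u=4.5\,y,\qquad y^{\text{next}}=-\frac{u+3y}{4}.$$
The steady state $y=0$ has price 55 in both zones, but the map has slope $-33/32$ there. The function $(u+3y)/4$ is odd and increasing in $y$, and strictly concave for $y>0$. Hence every path with $y\ne0$ approaches the two-cycle $y=\pm y^*$, where $\operatorname{artanh}y^*=1.5y^*$, or $y^*\approx0.859$. Supply in each zone alternates between 46.5 and 3.5, and its price between 50.7 and 59.3.

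If the commuters are held at ten per corridor, the first equation becomes $\operatorname{artanh}u+9.75u=-2.25y$, and every path converges to $y=0$. The cycle is thus caused by their rerouting.

## 6. Discussion

We have determined the worst-case condition under which repeated balancing prices lead a congested ride-sourcing market to a single steady state. Three findings follow. (1) Balance in every period does not imply stability. (2) Below $\eta^*(\nu,\gamma)$, steady-state analysis is justified on every network, and no larger threshold in these quantities has that property. (3) With myopic drivers, instability requires congestion on roads that can be bypassed.

The results have limits. A particular network above the threshold may well be stable, and we do not decide the boundary case $\eta=\eta^*$. Theorem 3 is proved only for myopic drivers. The instances of Theorem 2 use logarithmic link times, so that (3) holds in every state. Matching time, elastic fleet size, trips lasting several periods, and driver payoffs that depend on occupied travel time are outside the model. Estimating $\eta$ and $\nu$ from trip records would show how close actual markets are to the threshold.

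## Appendix A. Proofs.

We write $\Delta$ for the difference between a configuration with a tilde and one without. Choice probabilities are $\phi_{rs}=q_{rs}/Q_r$, and $C$ denotes constants that may change from line to line.

Give each road link the cost $e_a=\beta_1t_a$. Attach to each zone a terminal link, used only by drivers, with flow $\sigma_s$ and cost $e_a=-\beta_{0,s}-\beta_2\rho_s$. Then $c_{rs}$ is the least route cost, and (3) reads $\sum_{a\in P}e_a'\hat v_a\le\eta$.

**Lemma 2.** (sensitivity of costs) *Take relocation flows $\boldsymbol q,\tilde{\boldsymbol q}$ with equilibrium route flows. Let $\bar e_a$ be the secant slope of $e_a$ between $v_a$ and $\tilde v_a$, or the derivative if they coincide. Let $\bar\eta$ be the largest value of $\sum_{a\in P}\bar e_a\hat v_a$ over driver routes used in either configuration, with $\hat v$ taken from that configuration. Then*
$$0\le\sum_a\Delta e_a\Delta v_a\le\Delta\boldsymbol c\cdot\Delta\boldsymbol q,\qquad \sum_{r,s}\min(q_{rs},\tilde q_{rs})(\Delta c_{rs})^2\le\bar\eta\,\Delta\boldsymbol c\cdot\Delta\boldsymbol q. \tag{A.1}$$

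**Proof.** At costs $e$, the flow $v$ uses only cheapest routes, and $\tilde v$ has the same background demand. Thus $\sum_ae_a\Delta v_a\ge\boldsymbol c\cdot\Delta\boldsymbol q$. Symmetrically, $\sum_a\tilde e_a\Delta v_a\le\tilde{\boldsymbol c}\cdot\Delta\boldsymbol q$. Subtracting, and using monotonicity of each $e_a$, gives the first claim.

If route $P$ is used by pair $rs$ under $\boldsymbol q$, then $\Delta c_{rs}\le\sum_{a\in P}\Delta e_a$. Since $(\Delta e_a)^2=\bar e_a\Delta e_a\Delta v_a$, the Cauchy–Schwarz inequality gives
$$(\Delta c_{rs})_+^2\le\bar\eta\sum_{a\in P:\ \Delta e_a>0}\frac{\Delta e_a\Delta v_a}{\hat v_a}.$$
Multiply by the flow on $P$ and sum over all driver routes:
$$\sum_{r,s}q_{rs}(\Delta c_{rs})_+^2\le\bar\eta\sum_{a:\ \Delta e_a>0}\Delta e_a\Delta v_a.$$
Exchanging the configurations bounds the negative parts by the links with $\Delta e_a<0$. Adding the two bounds proves the second claim. □

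**Proof (Lemma 1).** Costs are bounded. Hence bounded solutions of (2a) are uniformly bounded, and all $\phi_{rs}$ exceed a positive constant. This proves the last statement. It also shows that, for $\boldsymbol Q^0$ in a compact set of states, all $q^\tau_{rs}$ exceed a positive constant. On such flows $\bar\eta$ is bounded, so (A.1) gives
$$\|\Delta\boldsymbol c\|_\infty^2\le C\,\Delta\boldsymbol c\cdot\Delta\boldsymbol q. \tag{A.2}$$
In particular, $\boldsymbol c$ is continuous.

Given a sequence of such flows, compute its costs, solve (2a) for its unique bounded solution, and propagate $\boldsymbol Q^0$ with the resulting probabilities. This maps a compact convex set of sequences continuously into itself, in the product topology. By the Schauder–Tychonoff theorem it has a fixed point, which is an equilibrium path.

For two equilibrium paths, put $I^\tau=-\Delta\boldsymbol V^\tau\cdot\Delta\boldsymbol Q^\tau$ and $E^\tau=\Delta\boldsymbol q^\tau\cdot\Delta\ln\boldsymbol\phi^\tau$. The term $E^\tau$ is a sum of relative entropies between corresponding rows of $\boldsymbol\phi^\tau$ and $\tilde{\boldsymbol\phi}^\tau$, weighted by $Q_r^\tau$ and $\tilde Q_r^\tau$. By Pinsker's inequality, $\|\Delta\boldsymbol\phi^\tau\|_\infty^2\le CE^\tau$. Taking logarithms in (2b) and pairing the difference with $\Delta\boldsymbol q^\tau$ yields
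$$I^\tau=\Delta\boldsymbol c^\tau\cdot\Delta\boldsymbol q^\tau+E^\tau+\gamma I^{\tau+1}.$$
Since $I^\tau$ is bounded,
$$I^0=\sum_\tau\gamma^\tau(\Delta\boldsymbol c^\tau\cdot\Delta\boldsymbol q^\tau+E^\tau)\ge0. \tag{A.3}$$
Equation (2a) gives $\|\Delta\boldsymbol V^0\|_\infty\le\sum_\tau\gamma^\tau\|\Delta\boldsymbol c^\tau\|_\infty$. By Cauchy–Schwarz, (A.2) and (A.3),
$$\|\Delta\boldsymbol V^0\|_\infty^2\le CI^0\le C\|\Delta\boldsymbol V^0\|_\infty\|\Delta\boldsymbol Q^0\|_1.$$
Thus $\|\Delta\boldsymbol V^0\|_\infty\le C\|\Delta\boldsymbol Q^0\|_1$ and $I^0\le C\|\Delta\boldsymbol Q^0\|_1^2$. The first term of (A.3) then gives Lipschitz bounds for $\boldsymbol\phi^0$, $\boldsymbol q^0$ and $\boldsymbol c^0$. In particular the first period is unique. Every tail of an equilibrium path is an equilibrium path, so uniqueness follows by induction. □

**Proof (Theorem 1).** The condition $\eta<\eta^*$ is equivalent to $h\ell/(1+\ell)<\kappa$, so $\theta$ is well defined and less than 1.

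*Step 1: Linearization.* Join two states of $X$ by a segment $\boldsymbol Q^0(z)$, $0\le z\le1$. By Lemma 1, each of $\boldsymbol Q^\tau,\boldsymbol q^\tau,\boldsymbol c^\tau,\boldsymbol V^\tau$ is Lipschitz in $z$. For almost every $z$, all of them are therefore differentiable. Fix such a $z$, and denote derivatives by dots.

Consider one period, and mark the next by a prime. Functions on pairs $rs$ carry the inner product of $L^2(\boldsymbol q)$. Functions on current and next driver nodes carry those of $L^2(\boldsymbol Q)$ and $L^2(\boldsymbol Q')$. Define the mean-zero functions
$$u=\dot q/q,\qquad y=\dot Q/Q,\qquad m=\dot c-\mathbb E_{\boldsymbol q}\dot c,\qquad p=-(\dot V-\mathbb E_{\boldsymbol Q}\dot V).$$
Let $(Af)_{rs}=f_r$ and $(Bf)_{rs}=(\delta f)_s$. Both operators preserve means, and $A$ is an isometry. By (4), $B$ has norm at most $\nu$ on mean-zero functions. Flow conservation gives $A^*u=y$ and $B^*u=y'$, so
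$$\|y\|\le\|u\|,\qquad\|y'\|\le\nu\|u\|. \tag{A.4}$$
Differentiating the logarithm of (2b) and subtracting means gives
$$A(p+y)=u+m+\gamma Bp'. \tag{A.5}$$

Apply Lemma 2 at $z$ and $z+\epsilon$, with route flows that satisfy (3). By the first part of (A.1), the flows on congestible links converge as $\epsilon\to0$. Secant slopes then approach derivatives, so $\limsup\bar\eta\le\eta$. Dividing the second part of (A.1) by $\epsilon^2$ gives $\|m\|^2\le\|\dot c\|^2\le\eta\langle m,u\rangle$. As $\eta=2h\ell$, this says
$$\|m-h\ell u\|\le h\ell\|u\|. \tag{A.6}$$
Finally, (A.3) gives $\langle p,y\rangle\ge0$, and Lemma 1 gives $\|p\|\le C\|y\|$, uniformly over periods.

*Step 2: A one-period inequality.* Define
$$G=2\ell\langle p,y\rangle-\|p\|^2,\qquad L=G+(1+2\ell)\|y\|^2,\qquad x=\frac{\|Bp'-\nu^2\ell u\|}{\nu}.$$
Since $h+\gamma\nu^2=1$, equation (A.5) can be written as
$$A(p+y)-(1+\ell)u=(m-h\ell u)+\gamma(Bp'-\nu^2\ell u).$$
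Using $A^*u=y$, the squared norm of the left side is $(1+\ell)^2\|u\|^2-L$. Hence (A.6) gives
$$(1+\ell)^2\|u\|^2-L\le\big(h\ell\|u\|+\gamma\nu x\big)^2. \tag{A.7}$$
Expanding $x^2$, and using $B^*u=y'$ and (A.4), gives
$$x^2\le\nu^2\ell^2\|u\|^2-G'\le\nu^2(1+\ell)^2\|u\|^2-L'. \tag{A.8}$$
We now estimate the right side of (A.7) in two ways.

*Step 3: Positivity.* By convexity of the square, with weights $h$ and $\gamma\nu^2$, that side is at most $h\ell^2\|u\|^2+\gamma x^2$. By (A.8), this is at most $\ell^2\|u\|^2-\gamma G'$. Therefore
$$G\ge\gamma G'+(1+2\ell)(\|u\|^2-\|y\|^2)\ge\gamma G'.$$
Pairing (A.5) with $u$, and using $\langle m,u\rangle\ge0$, gives
$$\langle p,y\rangle\ge\|u\|^2-\|y\|^2+\gamma\langle p',y'\rangle.$$
Sum this over periods with weights $\gamma^\tau$. Since $\langle p,y\rangle\ge0$ and $\|y'\|\le\|u\|$, we obtain
$$(1-\gamma)\sum_\tau\gamma^\tau\|u^\tau\|^2\le\langle p^0,y^0\rangle+\|y^0\|^2.$$
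As $|G^\tau|\le C\|u^\tau\|^2$, it follows that $\gamma^\tau G^\tau\to0$. Iterating $G\ge\gamma G'$ shows that $G\ge0$ in every period. Also $G=\ell^2\|y\|^2-\|p-\ell y\|^2$, so
$$(1+2\ell)\|y\|^2\le L\le(1+\ell)^2\|y\|^2. \tag{A.9}$$

*Step 4: Contraction.* By Cauchy–Schwarz, the right side of (A.7) is also at most
$$\frac{h^2\ell^2}{1-\gamma^2\nu^2}\|u\|^2+x^2.$$
Combining this with (A.8) and the definition of $\theta$ gives
$$L\ge L'+(\theta^{-2}-1)\,\nu^2(1+\ell)^2\|u\|^2.$$
By (A.4) and (A.9), $L'\le\nu^2(1+\ell)^2\|u\|^2$. Hence $L'\le\theta^2L$, and
$$\|\dot{\boldsymbol Q}^\tau\|_1\le\|y^\tau\|\le\frac{1+\ell}{\sqrt{1+2\ell}}\,\theta^\tau\|y^0\|.$$

*Step 5: Integration.* On the segment, $Q^0_r(z)\ge z\Delta Q^0_r$ for increasing coordinates, and $Q^0_r(z)\ge(1-z)|\Delta Q_r^0|$ for decreasing ones. Thus $\|y^0\|^2\le1/z+1/(1-z)$, and $\int_0^1\|y^0\|\,dz\le\pi$. Any two paths starting in $X$ are therefore within the right side of (6) of each other at time $\tau$.

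Applying this to a path and its own shifts shows that the path is Cauchy. By Lemma 1, its limit is a state fixed by $F$. The limit is the same for all paths from $X$, and (6) follows. Prices and relocation flows are Lipschitz in the state, so they converge at the same rate. □

**Proof (Theorem 2).**

*Step 1: Constants.* Fix $\eta_0\in(\eta^*,\eta)$, and put $\alpha=\nu^2$. For an integer $J\ge1$, define
$$w_j=(1-\alpha)\alpha^j,\quad a_j=(\gamma\alpha)^j\quad(0\le j<J),\qquad w_J=\alpha^J,\quad a_J=(\gamma\alpha)^J/h,$$
with $a_0=1$. Then $\sum_jw_j=1$ and $\sum_ja_j=1/h$. In this proof, inner products use the weights $w_j$. Let $g_j=a_j/w_j$, so that $\langle\boldsymbol 1,g\rangle=1/h$ and
$$\|g\|^2\ge\frac1{1-\alpha}\sum_{j<J}(\gamma^2\alpha)^j\longrightarrow\frac1{\kappa^2}\qquad(J\to\infty).$$
Since $\eta_0>\eta^*$, we can choose $J$ with $a_J\le1$ and $\|g\|>1/h+2/\eta_0$. The positive vector $\zeta=\boldsymbol 1+g/\|g\|$ then satisfies
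$$\frac{\langle\boldsymbol 1,\zeta\rangle\langle g,\zeta\rangle}{\|\zeta\|^2}=\frac{\|g\|+1/h}{2}>\frac1{\eta_0}+\frac1h.$$
The left side is continuous and invariant under scaling of $\zeta$. We may therefore replace $\zeta$ by a vector $\zeta_j=N_j/w_j$, with positive integers $N_j$, such that
$$\langle\boldsymbol 1,\zeta\rangle\langle g,\zeta\rangle>(1/\eta_0+1/h)\|\zeta\|^2. \tag{A.10}$$

*Step 2: The network.* Let $d,\epsilon>0$ be small. The driver nodes are a depot $o$ and nodes $(i,j)$, for $i\in\mathbb Z_n$ and $1\le j\le J$. Write $(i,0)=o$. The zones are $s_{ij}$, for $0\le j\le J$, with $\beta_{0,s}=0$ and $D_s=b_s=\beta_2/\epsilon$. A trip from $s_{ij}$ ends at $(i,\min(j+1,J))$ with probability $\alpha$, and at $o$ otherwise. The links are as follows.

- Node $(i,j)$ is joined to $s_{ij}$ by $N_j$ parallel roads. We call this pair *near*. Each road has an entry link and an exit link of time 1. Between them lies a congestible link of time $1+(\eta_0/\beta_1)\ln(1+v/\epsilon)$.
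- Every other pair of a driver node and a zone has a direct link of constant time $3+((\eta_0+1)/\beta_1)\ln(1/\epsilon)$.
- A commuter flow $d$ travels between two further nodes. For each $i$, *corridor $i$* joins these nodes by passing in series through all $\sum_jN_j$ congestible links with index $i$. It uses connectors of a common constant time, larger than any possible time on the routes above.
- Every ordered pair of nodes not yet linked receives a link of a common constant time, larger than any possible corridor time.

With these choices, drivers use only near roads and direct links, and commuters use only corridors. Riders' trips use single links of the last kind. Drivers of a near pair split equally among its parallel roads.

Let $x_i$ be the commuter flow in corridor $i$. Up to a constant common to all pairs, which affects no choice,
$$c_{rs}=\begin{cases}\eta_0\ln(q_{rs}/N_j+x_i+\epsilon)+\epsilon\sigma_s&\text{for the near pair }(i,j),\\ \ln(1/\epsilon)+\epsilon\sigma_s&\text{otherwise.}\end{cases}$$
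A driver route has at most one congestible link. So the left side of (3) is at most $\eta_0+\epsilon\le\eta$ in every state.

For (4), let $\tilde f(s)$ be the value of $f$ at the non-depot destination of $s$. Then $\operatorname{Var}_{\boldsymbol\sigma}(\delta f)=\alpha^2\operatorname{Var}_{\boldsymbol\sigma}(\tilde f)$. The law of total variance gives $\operatorname{Var}_{F(\boldsymbol Q)}(f)\ge\alpha\operatorname{Var}_{\boldsymbol\sigma}(\tilde f)$. Thus (4) also holds in every state.

*Step 3: Holding the commuters fixed.* Impose $x_1=d$, and $x_i=0$ for $i\ne1$. Call this the *frozen* system. Pairs that are not near enter (2a) and (2b) with the factor $\epsilon$, so its equations extend smoothly to $\epsilon=0$. At $d=\epsilon=0$ it has a symmetric steady state, the *base point*. There the depot sends a share $1/n$ to each near zone, every other node uses its near zone, and near pair $(i,j)$ carries $w_j/n$.

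Given $\boldsymbol Q^0$ and a sequence of choice probabilities, compute flows, costs and values, and then new choice probabilities. Call this map $\Pi$. We regard it as acting on convergent sequences with the supremum norm. Near the base point, the forward recursion is a contraction because a share $1-\alpha$ returns to the depot, and the backward recursion is a contraction because $\gamma<1$. Hence $\Pi$ is continuously differentiable there, jointly with $(\boldsymbol Q^0,d,\epsilon)$.

At $\epsilon=0$, only the depot has a choice. Its share $\phi_i^\tau$ for corridor $i$ is proportional to
$$\exp\Big(-\sum_{l\ge0}(\gamma\alpha)^l\,c^{\tau+l}_{i,\min(l,J)}\Big), \tag{A.11}$$
where $c_{i,j}$ is the cost of near pair $(i,j)$. So the derivative $D\Pi$ at the base point takes values in the subspace of perturbations of these shares.

Consider relative perturbations $u_i^\tau$ of the shares, with $\sum_iu_i^\tau=0$. For $j<J$, the flow of pair $(i,j)$ in period $\tau+j$ changes by the relative amount $u_i^\tau$. For $j=J$, the relative change is at most $\sup|u|$ in absolute value. On this subspace, therefore,
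$$I-D\Pi=\Big(1+\eta_0\sum_{j<J}a_j\Big)I+\eta_0a_JM,\qquad\|M\|\le1.$$
This operator is invertible, because $a_J\le1=a_0$. Consequently $I-D\Pi$ is invertible on the whole space. The same computation applies to the stationary equations, where $\boldsymbol Q$ is the stationary distribution of the choice probabilities and $M=I$.

The implicit function theorem now gives two conclusions for small $d$ and $\epsilon$. The frozen system has a locally unique steady state, continuously differentiable in $(d,\epsilon)$. From each nearby $\boldsymbol Q^0$ it also has a locally unique convergent path, which depends continuously on $\boldsymbol Q^0$ in the supremum norm. By local uniqueness, that path converges to this steady state.

*Step 4: The commuters do not want to move.* In the frozen steady state at $\epsilon=0$, near pair $(i,j)$ carries $\phi_iw_j$. By (A.11),
$$\ln\phi_i+\eta_0\sum_ja_j\ln(\phi_i+\zeta_jx_i)\quad\text{is independent of }i.$$
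Up to a common constant, the time $T_i$ of corridor $i$ satisfies
$$\beta_1T_i=\eta_0\sum_jN_j\ln(\phi_i+\zeta_jx_i).$$
Fix $i\ne1$, and differentiate in $d$ at $d=0$. The first relation shows that the derivative of $\ln(\phi_1/\phi_i)$ is
$$\xi=-\frac{n\langle g,\zeta\rangle}{1/\eta_0+1/h}<0.$$
The derivative of $\beta_1(T_1-T_i)$ is then
$$\eta_0\sum_jw_j\zeta_j(\xi+n\zeta_j)=\eta_0n\left(\|\zeta\|^2-\frac{\langle\boldsymbol 1,\zeta\rangle\langle g,\zeta\rangle}{1/\eta_0+1/h}\right),$$
which is negative by (A.10).

Fix a small $d>0$, and then a sufficiently small $\epsilon>0$. In the frozen steady state, corridor 1 is strictly the fastest, and node $(1,1)$ holds strictly fewer drivers than every other node $(i,1)$. Corridor 1 remains strictly fastest along all nearby frozen paths. These paths are therefore equilibrium paths of the original system, and by Lemma 1 they are the only ones from their initial states. We have found a stable steady state. Rotating the index $i$ gives $n$ distinct ones, which proves (a).

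*Step 5: Cycles.* Let $\omega$ be the rotation $i\mapsto i+1$. Change the destinations so that a trip from $s_{ij}$ ends at $(i+1,\min(j+1,J))$ with probability $\alpha$. Both bounds still hold, and the costs $\boldsymbol c(\boldsymbol q)$ are unchanged.

The network is invariant under $\omega$. Substitution in (2) shows that if $(\boldsymbol q^\tau,\boldsymbol V^\tau)$ is an equilibrium path of the first instance, then $(\omega^\tau\boldsymbol q^\tau,\omega^\tau\boldsymbol V^\tau)$ is one of the second. The stable steady state of Step 4 thus becomes a stable cycle of exact period $n$. This proves (b). □

**Proof (Theorem 3).** Lemma 1 does not depend on the size of the fleet, so we may allow arbitrary positive vectors $\boldsymbol Q$. We first show that
$$\boldsymbol Q\le\tilde{\boldsymbol Q},\quad\boldsymbol Q\ne\tilde{\boldsymbol Q}\quad\Longrightarrow\quad\sigma_s<\tilde\sigma_s\ \text{ for all }s. \tag{A.12}$$

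Deleting the two-way roads that contain congestible links leaves blocks arranged in a tree. Travel times within a block are constant. A deleted link carries exactly the trips from its tail side to its head side, so its background flow is fixed.

Put $x_r=Q_re^{-V_r}$ and $w_s=e^{\beta_{0,s}+\beta_2\rho_s}$. Then $q_{rs}=x_re^{-\beta_1t_{rs}}w_s$. Define
$$W_r=\sum_se^{-\beta_1t_{rs}}w_s,\qquad X_s=\sum_rx_re^{-\beta_1t_{rs}}.$$
For each deleted link $a=(i,j)$ that carries drivers, also define
$$g_a=e^{-\beta_1t_a},\qquad X_a=\sum_{r\text{ on the tail side}}x_re^{-\beta_1t_{ri}},\qquad W_a=\sum_{s\text{ on the head side}}e^{-\beta_1t_{js}}w_s.$$
Thus $Q_r=x_rW_r$, $\sigma_s=X_sw_s$ and $\hat v_a=X_ag_aW_a$. Each $W_r$ or $W_a$ is a combination, with fixed positive coefficients, of the terms $w_s$ in one block and terms $g_bW_b$ for links leading onward from that block. Likewise, each $X_s$ or $X_a$ is such a combination of terms $x_r$ and $X_bg_b$.

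For $w_s$, $W_r$, $W_a$ and $g_aW_a$, let the *ratio* be the value under $\tilde{\boldsymbol Q}$ divided by the value under $\boldsymbol Q$. For $x_r$, $X_s$, $X_a$ and $X_ag_a$, use the reciprocal quotient. Let $\mu$ be the largest of all these ratios, and suppose that $\mu\ge1$.

If a positive combination has ratio $\mu$, then so do all its terms. If $g_aW_a$ has ratio $\mu$, then so does $W_a$. Indeed, otherwise $\tilde g_a>g_a$, so the driver flow on $a$ decreases. But that flow is multiplied by $\mu$ divided by the ratio of $X_a$, which is at least 1. Symmetrically, if $X_ag_a$ has ratio $\mu$, then so does $X_a$. The ratio $\mu$ therefore propagates along the tree, from any $W$-term to all zones that contribute to it, and from any $X$-term to all driver nodes that contribute to it. In particular, some $w_s$ or $x_r$ has ratio $\mu$. There are two cases.

- If $w_s$ has ratio $\mu\ge1$, then $\tilde\rho_s\ge\rho_s$, so $\tilde\sigma_s\le\sigma_s$. As $\sigma_s=X_sw_s$, this forces $X_s$ to have ratio $\mu$. Hence every $x_r$ has ratio $\mu$.
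- If $x_r$ has ratio $\mu$, then $\tilde Q_r\ge Q_r$ and $Q_r=x_rW_r$ force $W_r$ to have ratio $\mu$, and $\tilde Q_r=Q_r$. Hence every $w_s$ has ratio $\mu$.

Each case leads to the other, and together they give $\tilde{\boldsymbol Q}=\boldsymbol Q$, a contradiction. So $\mu<1$. All prices fall, which proves (A.12).

Now take distinct states $\boldsymbol Q,\tilde{\boldsymbol Q}$, and let $\hat{\boldsymbol Q}$ be their componentwise maximum, with supply $\hat{\boldsymbol\sigma}$. By (A.12) and conservation of drivers,
$$\|\boldsymbol\sigma-\tilde{\boldsymbol\sigma}\|_1=2\sum_s\max(\sigma_s,\tilde\sigma_s)-2<2\sum_s\hat\sigma_s-2=2\sum_r\hat Q_r-2=\|\boldsymbol Q-\tilde{\boldsymbol Q}\|_1.$$
Multiplication by the stochastic matrix $\delta$ does not increase this distance, so $F$ strictly decreases distances. By Lemma 1, $F$ maps all states into a compact set of states. A strictly distance-decreasing self-map of a compact metric space has a unique fixed point, which attracts every orbit (Edelstein, 1962). □
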